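# Data-Driven Trajectory Smoothing at the Optimal Speed Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chazal, Chen, Guibas, Jiang and Sommer smooth a noisy trajectory by matching a window of $2n+1$ samples against each of $N$ traces and averaging the matches. Their guarantee needs a squared-speed parameter $S$ to be at least 64 times the noise variance. We determine how small $S$ can be, with no further assumption on the path. If the data extend $m\ge0$ samples beyond the window and the noise has unit scale, the best possible probability of a wrong match is $Ne^{-\Theta(\lambda)}$, where
$$\lambda=\min\{S(n+m),\ NS^2n(m+1)^3\}.$$
Full variance reduction is possible exactly when $\lambda$ is at least of order $\log N$. For $n^{1/3}\le m=o(n)$ and Gaussian noise, a polynomial-time rule reaches the sharp threshold $Sn=8\log N$. Euclidean nearest neighbors miss the optimal threshold by a polynomial factor, even on a straight line.

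**General Terms:** Theory, Algorithms

## 1. INTRODUCTION

**Motivation.**
Averaging $N$ traces of one route should divide the noise variance by about $N$, provided we can tell which sample of each trace corresponds to the point being smoothed. Chazal et al. [3] find these samples by nearest neighbor search among windows. Their main theorem [3, Lemma 4.2 and Theorem 4.3] concerns a path $f$ with
$$\sum_{k=-n}^{n}\|f(k+d)-f(k)\|^2\ \ge\ Snd^2\qquad\text{for all }d\in\mathbb Z. \tag{1}$$
(They state (1) for $d\ge1$; the proof uses both signs.) The errors have variance $\sigma^2$ and norm at most $M$. If $S\ge64\sigma^2$ and $n\ge M^4/\sigma^4$, the matching fails with probability at most $8N\exp(-n\sigma^4/M^4)$.

On a straight road, this asks the vehicle to advance about $5.7\sigma$ between samples. It therefore excludes slow traffic and high sampling rates. We ask what speed is really needed.

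**Input and Output.**
We are given a query trajectory and $N$ traces. Each covers the window $[-n,n]$ and a *margin* of at least $m$ further samples on both sides. The setting of [3] is $m=0$. We must locate time $0$ in every trace and then estimate $f(0)$.

**Algorithmic Framework.**
We change the matching step in two ways. First, to decide between two candidates that are $d$ samples apart, we pass both residuals through a comb filter whose teeth are $d$ apart. The signal telescopes, so the separation in (1) is preserved for every path, while the noise is averaged. Second, we compare whole alignments, so that traces are tested against one another as well as against the query.

**Analysis.**
Put $L=n+m$, $\ell=m+1$ and
$$\lambda_N=\min\Big\{\frac{SL}{M^2},\ \frac{NS^2n\ell^3}{M^4}\Big\}. \tag{2}$$
Our main result is that the minimax failure probability lies between $\min\{1/2,\,cNe^{-C\lambda_N}\}$ and $CNe^{-c\lambda_N}$ (Theorems 4.3 and 4.6). The constants are absolute, and there is no restriction on $S,n,m,N$, the dimension or the lengths of the traces. For large $N$, the condition $S\ge64\sigma^2$ is thus replaced by
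$$S\ \gtrsim\ M^2\bigg(\frac{\log N}{n+m}+\sqrt{\frac{\log N}{Nn(m+1)^3}}\bigg),$$
which is necessary and sufficient up to constants. The same condition governs whether the mean squared error can be reduced by a factor of order $N$.

A polynomial-time version has exponent $\lambda_1$, which is of optimal order once $m\ge n^{1/3}$. It also handles unsynchronized traces (Theorem 4.5). Section 5 gives the sharp constant and shows that Euclidean nearest neighbors need $S\gtrsim\sigma^2/\sqrt L$ for every choice of window length.

**Related Work.**
The closest optimality results concern unstructured vectors. Collier and Dalalyan [5] found the separation needed to match two sets of noisy features, and Even, Giraud and Verzelen [6] treated many sets. For $N$ points from a two-component Gaussian mixture in dimension $n$ with separation $\Delta$, the optimal exponent has order $\min\{\Delta^2,N\Delta^4/n\}$. See Giraud and Verzelen [8] and Ndaoud [12], and Chen and Yang [4] for more components.

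At $m=0$, formula (2) has this known form, and our lower bound follows the idea in [12] of hiding the signal under a prior. Those results do not cover arbitrarily many overlapping windows that are separated from only one of their number. Nor do they contain the factor $(m+1)^3$, which takes us polynomially below the mixture threshold.

In cyclic multireference alignment, sharp transitions are known for a random Gaussian signal [13] and for a fixed signal of fixed length. In the latter case the threshold is $\Delta^2=8\log N$, a result of Cifuentes and Li that is described and refined by Zheng and Zhang [17]. Theorem 5.1 obtains this constant uniformly over all paths satisfying (1), with windows growing at any rate. Luria and Weinberger [11] study the overlap of two reads of a random sequence.

Filtering before correlating is classical in time delay estimation [10], as is combining all pairs of sensors [9]. There the signal is a stationary process and the filter is designed from its spectrum. Curve registration [1, 7] relies on smoothness instead. We have neither a spectrum nor smoothness. Selecting an estimate by pairwise tests is an idea of Le Cam and Birgé; see [2].

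## 2. PRELIMINARIES

Let $n,N\ge1$, $m\ge0$ and $f:\mathbb R\to\mathbb R^D$. We observe a query $g=f^{(0)}$ and traces $f^{(1)},\dots,f^{(N)}$ with the following properties.

1. We have $f^{(i)}_x=f(x+\theta_i)+\epsilon^{(i)}_x$, where $x$ ranges over a finite interval of integers that depends on $i$ and contains $[-L,L]$. Here $\theta_0=0$ and $|\theta_i|\le1/2$. Except in Theorem 4.5(b), the traces are *synchronized*: all $\theta_i=0$.

2. The errors are independent and identically distributed, with mean zero, $\mathbb E\|\epsilon\|^2=\sigma^2$ and $\mathbb E\exp(\|\epsilon\|^2/M^2)\le e$. This includes errors bounded by $M$, as well as Gaussian errors.

The algorithm knows which query sample is $g_0$. It receives each trace as an ordered list without the labels $x$.

Write $F(t)=(f(t+k))_{|k|\le n}$, so that (1) reads $\|F(d)-F(0)\|^2\ge Snd^2$. For a matrix, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

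## 3. ALGORITHMIC FRAMEWORK

**1. Lifting and filtering.** A *position* of trace $i$ is an index $t$ such that the trace covers $[t-L,t+L]$. The positions form an interval $I_i\ni0$, and we set $I_0=\{0\}$. The lifted image at $t$ is $\hat f^{(i)}_t=(f^{(i)}_{t+k})_{|k|\le L}$.

For an integer $d\ne0$, let $q=\lfloor m/|d|\rfloor+1$ and define the comb
$$(B_du)_k=\frac1q\sum_{p=0}^{q-1}u_{k+pd},\qquad |k|\le n.$$
Let $A_d=A_{-d}$ be the matrix formed by the distinct rows of $B_d$ and $B_{-d}$. Its rows average $q$ samples spaced $|d|$ apart. The leftmost of these samples ranges over $[-n,n]\cup([-n,n]-(q-1)|d|)$.

A *comparison* consists of a position $s$ of a sequence $i$ and two positions $t\ne t'$ of another sequence $j$. Its *step* is $d=t'-t$, and its value is
$$Z(i,s;j,t,t')=\|A_d(\hat f^{(j)}_{t'}-\hat f^{(i)}_s)\|^2-\|A_d(\hat f^{(j)}_{t}-\hat f^{(i)}_s)\|^2.$$
Exchanging $t$ and $t'$ changes the sign of $Z$.

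**2. Matching.** We use two rules. Both depend only on the order and spacing of positions within a trace, so neither needs the labels.

*The pairwise rule* has a parameter $r\ge1$, equal to $1$ by default. A position $t$ of trace $j$ *survives* if $Z(0,0;j,t,t')>0$ for all $t'\in I_j$ with $|t'-t|\ge r$. Any two survivors are less than $r$ apart. For $m=0$ and $r=1$, this is the nearest neighbor rule of [3].

*The pooled rule* holds a contest between every two distinct *alignments* $a,b\in I_0\times\dots\times I_N$. Name them so that, with $d_i=b_i-a_i$, the set
$$P=\{i:d_i\ge0\}$$
has at least $(N+1)/2$ elements. If both namings work, let $a$ be lexicographically first. Note that $0\in P$. Let $\nu\ge0$ be the lower median of $(d_i)_{i\in P}$, and let $G=\{i:d_i=\nu\}$. Call the contest *concentrated* if $|G|\ge|P|/2$. In that case put
$$V=P\cup\{j:\ b_j-\nu\in I_j\ \text{ or }\ a_j+\nu\in I_j\},$$
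and otherwise put $V=P$. Define
$$R_{ij}(a,b)=\frac{Z(i,a_i;j,a_j,a_j+\delta)-Sn\delta^2/2}{|\delta|},\qquad \delta=(b_j-a_j)-(b_i-a_i).$$
The *score* $U$ is the sum of the following terms.

- For $i,j\in P$ with $d_i<d_j$, take $R_{ij}(a,b)$.
- For $i\in G$ and $j\in V\setminus P$, take $R_{ij}(a,b)$ if $b_j-\nu\in I_j$, and $-R_{ij}(b,a)$ otherwise.

All the positions used exist. In the first case $a_j<a_j+\delta\le b_j$. In the second, the new position is $b_j-\nu$ or $a_j+\nu$ respectively. Alignment $a$ wins if $U>0$, and $b$ wins if $U<0$. The rule returns the alignment that wins all its contests. If either rule finds no winner, its output is arbitrary.

**3. Recovering the point.** Average $g_0$ and the $N$ matched samples. Let $\breve g_0$ be the projection of this average onto the ball of radius $M\sqrt{\lambda_N}$ about $g_0$. The projection limits the damage done by a wrong match.

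## 4. ANALYSIS

### 4.1 Smoothing with Filtered Delay Coordinates

We need a vector form of the Hanson–Wright inequality [14]. Appendix A gives a proof with constants independent of $D$.

**THEOREM 4.1.** *Let $\xi_1,\xi_2,\dots$ be finitely many independent errors with $M=1$, and let $t>0$. For fixed vectors $v_k$,*
$$\mathbb P\Big(\Big|\sum_k\langle v_k,\xi_k\rangle\Big|\ge t\Big)\le2\exp\Big(-\frac{ct^2}{\sum_k\|v_k\|^2}\Big).$$
*For a real matrix $H$ and $X=\sum_{k,l}H_{kl}\langle\xi_k,\xi_l\rangle$,*
$$\mathbb P(|X-\mathbb EX|\ge t)\le4\exp\Big(-c\min\Big\{\frac{t^2}{\|H\|_F^2},\frac t{\|H\|}\Big\}\Big).$$

Next we record the properties of the comb. By telescoping, $\mathbb E\,B_d(\hat f^{(j)}_d-\hat f^{(i)}_0)=(F(qd)-F(0))/q$. Applying (1) with shift $qd$ gives
$$\big\|\mathbb E\,A_d(\hat f^{(j)}_d-\hat f^{(i)}_0)\big\|^2\ge Snd^2. \tag{3}$$
The matrix $A_d$ is a submatrix of a convolution with a probability vector, and it has at most $6n$ rows. Hence
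$$q|d|\ge\ell,\qquad\|A_d\|\le1,\qquad\|A_d\|_F^2\le\frac{6n}q,\qquad\frac{\|A_d\|^2}{|d|}\le\min\Big\{1,\frac{6n}\ell\Big\}\le\frac{7n}L. \tag{4}$$

For a comparison, write $u=\mathbb E\,A_d(\hat f^{(j)}_t-\hat f^{(i)}_s)$ and $u'=\mathbb E\,A_d(\hat f^{(j)}_{t'}-\hat f^{(i)}_s)$.

**LEMMA 4.2.** *Fix a nonempty family of comparisons, with at most one for each unordered pair $\{i,j\}\subseteq\{0,\dots,N\}$. Summing over the family, put*
$$T=\sum\frac Z{|d|},\qquad\rho=\sum|d|,\qquad\Psi=\sum\frac{\|u\|^2+\|u'\|^2+Snd^2}{|d|}.$$
*Then each comparison has $\mathbb EZ=\|u'\|^2-\|u\|^2$. If $\lambda_N\ge1$, then*
$$\mathbb P\big(|T-\mathbb ET|\ge\Psi/20\big)\le C\exp(-c\lambda_N\rho/N).$$
*Neither (1) nor synchronization is required.*

**PROOF.** Rescale so that $M=1$. For one comparison, let $\eta,\zeta,\zeta'$ be the noise parts of $A_d\hat f^{(i)}_s$, $A_d\hat f^{(j)}_t$ and $A_d\hat f^{(j)}_{t'}$. Then
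$$Z=\|u'\|^2-\|u\|^2+\Lambda+\Gamma+\Xi, \tag{5}$$
where
$$\Lambda=2\langle u',\zeta'-\eta\rangle-2\langle u,\zeta-\eta\rangle,\qquad\Gamma=-2\langle\eta,\zeta'-\zeta\rangle,\qquad\Xi=\|\zeta'\|^2-\|\zeta\|^2.$$
All three terms have mean zero.

The noise telescopes just as the signal does. The vector $\zeta'-\zeta$ is $1/q$ times the difference of two coordinate restrictions of $\epsilon^{(j)}$. So it is the image of $\epsilon^{(j)}$ under a map of norm at most $2/q$. By (4), the matrix $H_\Gamma$ of the form $\Gamma$ satisfies
$$\|H_\Gamma\|\le\frac4q\le\frac{4|d|}\ell,\qquad\|H_\Gamma\|_F^2\le\frac{96n}{q^3}\le\frac{96n|d|^3}{\ell^3}. \tag{6}$$

Now consider $\Xi$. The rows of $A_d$ are indexed by a disjoint union of at most two intervals, and passing from $\zeta$ to $\zeta'$ shifts these by $d$. After cancellation, $\Xi$ is a signed sum of at most four groups. Each group consists of the squared norms of at most $|d|$ comb averages with consecutive starting points. These averages use different residues modulo $|d|$, so they have disjoint supports. The matrix of a group is therefore $1/q$ times a projection of rank at most $|d|$. Thus
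$$\|H_\Xi\|\le\frac{4|d|}\ell,\qquad\|H_\Xi\|_F^2\le\frac{16|d|}{q^2}\le\frac{16|d|^3}{\ell^2}. \tag{7}$$

We now sum over the family, in which each sequence occurs at most $N$ times. By (4), the coefficient vector of $\Lambda/|d|$ on either of its two sequences has squared norm at most $56(n/L)(\|u\|^2+\|u'\|^2)/|d|$. By Cauchy–Schwarz, the coefficient vector of $\sum\Lambda/|d|$ has squared norm at most $112Nn\Psi/L$.

Divide the matrix $H$ of $\sum(\Gamma+\Xi)/|d|$ into blocks indexed by pairs of sequences. The terms $\Gamma$ occupy distinct off-diagonal blocks, and each diagonal block receives at most $N$ terms $\Xi$. By (6) and (7), the norms of the blocks in any row or column sum to at most $8N/\ell$, and
$$\|H\|\le\frac{8N}\ell,\qquad\|H\|_F^2\le\frac{96n\rho}{\ell^3}+\frac{16N\rho}{\ell^2}.$$

Apply both parts of Theorem 4.1 with $t=\Psi/40$. Since $\Psi\ge Sn\rho$ and $n\ell\ge L$, the exponent is at least a constant times
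$$\min\Big\{\frac{\Psi L}{Nn},\ \frac{\Psi\ell}N,\ \frac{\Psi^2\ell^3}{n\rho},\ \frac{\Psi^2\ell^2}{N\rho}\Big\}\ \ge\ \frac\rho N\min\big\{SL,\ NS^2n\ell^3,\ (SL)^2\big\}.$$
The last minimum equals $\lambda_N$, because $SL\ge\lambda_N\ge1$. □

Unlike the error probability, the number of alignments grows with the lengths of the traces. The set $V$ is designed so that contests with small $\rho$ give rise to few *distinct* scores. This leads to the main theorem.

**THEOREM 4.3.** *Let $f$ satisfy (1) with any $S>0$. With probability at least $1-CNe^{-c\lambda_N}$, the pooled rule returns position $0$ in every trace.*

**PROOF.** We may assume $\lambda_N\ge1$. We show that the true alignment $\mathbf 0$ wins all its contests.

*One contest.* Consider a term $R_{ij}$. If its first argument is $\mathbf 0$, then $u=0$, and $\|u'\|^2\ge Sn\delta^2$ by (3). Hence
$$|\delta|\,\mathbb ER_{ij}=\|u'\|^2-Sn\delta^2/2\ \ge\ (\|u'\|^2+Sn\delta^2)/4.$$
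If its second argument is $\mathbf 0$, the new position in sequence $j$ equals the reference position in sequence $i$. Then $u'=0$ and
$$|\delta|\,\mathbb ER_{ij}=-\|u\|^2-Sn\delta^2/2\ \le\ -(\|u\|^2+Sn\delta^2)/4.$$
So $\mathbb EU\ge\Psi/4$ if $a=\mathbf 0$, and $\mathbb EU\le-\Psi/4$ if $b=\mathbf 0$. Up to an additive constant, $U$ is a sum $T$ as in Lemma 4.2, since a minus sign can be absorbed by exchanging $t$ and $t'$. The family is nonempty by the next step. Thus $\mathbf 0$ fails to win with probability at most $C\exp(-c\lambda_N\rho/N)$.

*Encoding a contest.* Define $x\in\mathbb Z^{N+1}$ by $x_j=d_j-\nu$ for $j\in V$, and $x_j=0$ otherwise. Since $d_0=0$, we have $\nu=-x_0$. Also $x\ne0$. Indeed, if $x=0$, then $\nu=0$ and $G=P$. The contest is then concentrated and $V$ contains every index, which forces $a=b$.

Let $k(y)$ count the $j\in P$ with $d_j\le y$. Because $\nu$ is a median,
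$$\sum_{\{i,j\}\subseteq P}|d_i-d_j|=\int k(|P|-k)\,dy\ \ge\ \frac{|P|}2\int\min\{k,|P|-k\}\,dy=\frac{|P|}2\sum_{j\in P}|x_j|.$$
In a concentrated contest, the remaining terms add $|G|\sum_{j\in V\setminus P}|x_j|$ to $\rho$, and $|G|\ge|P|/2$. In both cases,
$$\rho\ge\frac{N+1}4\,\|x\|_1. \tag{8}$$

*Counting scores.* The score involves $a_j$ and $b_j$ only for $j\in V$. As a function of the data, it is therefore determined by $x$, by $V$, and by which of $a,b$ equals $\mathbf 0$.

If the contest is not concentrated, then $\|x\|_1\ge|P|-|G|>(N+1)/4$. There are then at most $2^{N+1}\le16^{\|x\|_1}$ possible sets $V$.

If the contest is concentrated and $a=\mathbf 0$, then $x$ determines $V$:
$$V=\{j:x_j\ne0\}\cup\{j:\nu\in I_j\}.$$
Both sets on the right lie in $V$ by definition. Conversely, if $j\in V$ and $x_j=0$, then $\nu=b_j\in I_j$. When $b=\mathbf 0$, the same identity holds with $-\nu\in I_j$ in place of $\nu\in I_j$.

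So each $x$ accounts for at most $4\cdot16^{\|x\|_1}$ distinct failure events. Put $z=Ce^{-c\lambda_N}$, with suitable constants. If $Nz>1/2$, there is nothing to prove. Otherwise (8) bounds the total failure probability by
$$\sum_{x\ne0}z^{\|x\|_1}=\Big(\frac{1+z}{1-z}\Big)^{N+1}-1\le CNz.\qquad□$$

The variance statement in [3, Proposition 4.4] is conditional on correct matching. The following bound is unconditional.

**PROPOSITION 4.4.** *Under (1), the pooled rule gives*
$$\mathbb E\|\breve g_0-f(0)\|^2\le\frac{\sigma^2}{N+1}+CM^2Ne^{-c\lambda_N}.$$

**PROOF.** Consider the event that all matches are correct and $\|\epsilon^{(0)}_0\|\le M\sqrt{\lambda_N}$. On this event $f(0)$ lies in the ball, so projection cannot increase the error. The error is then at most $\|\frac1{N+1}\sum_i\epsilon^{(i)}_0\|$, whose mean square is $\sigma^2/(N+1)$.

The complement has probability at most $CNe^{-c\lambda_N}+e^{1-\lambda_N}$. The error is always at most $M\sqrt{\lambda_N}+\|\epsilon^{(0)}_0\|$, whose fourth moment is at most $CM^4(1+\lambda_N)^2$. Cauchy–Schwarz completes the proof. □

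The pairwise rule runs in polynomial time. With $r=1$ it needs neither $S$ nor $M$.

**THEOREM 4.5.** *Each of the following holds with probability at least $1-CNe^{-c\lambda_1}$.*

*(a) For synchronized traces satisfying (1), and $r=1$, position $0$ is the only survivor in every trace.*

*(b) For arbitrary $\theta_i$, suppose that $\|F(t)-F(0)\|^2\ge Snt^2$ for real $|t|\ge1$. Suppose also that $\|F(k+\theta)-F(k)\|^2\le S'n/4$ for integers $|k|\le m$ and $|\theta|\le1/2$, where $S'\ge S$. Then, with $r=\sqrt{2S'/S}$, position $0$ is one of at most $\lceil r\rceil$ survivors in every trace.*

**PROOF.** See Appendix B. □

If $\ell^3\ge n$, then $n\ell^3\ge L^2/4$, and so $\lambda_1\ge\lambda_N/4$ whenever $\lambda_N\ge1$. A margin of $n^{1/3}$ samples thus makes pooling unnecessary.

If $m=0$ and $S\ge64\sigma^2$, then $\lambda_1\ge64n\sigma^4/M^4$. So part (a) contains [3, Theorem 4.3] up to absolute constants. For $m=0$, the hypotheses of (b) follow from those used in the proof of [3, Theorem 4.5]. The restriction $S'\le2S$ imposed there gives at most two survivors.

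### 4.2 A Matching Lower Bound

**THEOREM 4.6.** *Let $D=1$, let the errors be $\mathcal N(0,\sigma^2)$, and put $M=2\sigma$. For all $S,n,m,N$, the following hold in the worst case over paths satisfying (1) and synchronized traces of $2L+2$ samples.*

*(a) Every matching rule fails with probability at least $\min\{1/2,\ cNe^{-C\lambda_N}\}$.*

*(b) Every estimator of $f(0)$ has mean squared error at least $\max\{\sigma^2/(N+1),\ c\sigma^2e^{-C\lambda_N}\}$.*

These instances embed in every $\mathbb R^D$. Compare (b) with Proposition 4.4. The optimal error is $(1+o(1))\sigma^2/N$ when $\lambda_N\ge C\log N$, and it is at least $c\sigma^2/\sqrt N$ when $\lambda_N\le c\log N$.

**PROOF.** Rescale so that $\sigma=1$. We construct a function $h$ on $\mathbb Z$ with $h(0)=-1$ and $h(1)\ge0$. We also construct paths $f_0,f_1$ that satisfy (1) and have $f_t(x)=h(x+t)$ for $|x|\le L+1$.

*Short windows: $n<15\ell$.* Let $h(x)=\sqrt S\,x-\mathbf 1_{x=0}$ and $f_t=h(\cdot+t)$. At least $2n-1\ge n$ terms in (1) equal $Sd^2$, so (1) holds.

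*Long windows: $n\ge15\ell$.* Let $\phi(x)=\max\{\ell-|x|,0\}$. In $\ell^2(\mathbb Z)$,
$$\|\phi\|^2\le\ell^3,\qquad\|\phi(\cdot+1)-\phi\|^2=2\ell,\qquad\|\phi(\cdot+d)-\phi\|^2\ge\frac{\ell d^2}3\quad(|d|\le\ell).$$
For the last bound, note that the differences along one side of the tent are $\min\{k,|d|\}\ge k|d|/\ell$ for $k=1,\dots,\ell$.

Let $p=\lfloor n/(5\ell)\rfloor-1\ge n/(15\ell)$. With independent uniform signs $\omega_j$, put
$$h(x)=-\mathbf 1_{x=0}+\sqrt{45S}\sum_{j=1}^p\omega_j\,\phi(x-5\ell j).$$
For $|x|>L+1$, set $f_t(x)=K|x|$ with $K$ large. These values will not be observed.

The blocks $J_j=[5\ell j-2\ell,\,5\ell j+2\ell]$ are disjoint and lie in $[3\ell,n-3\ell]$. For $|d|\le\ell$, the terms of (1) with $k+t\in J_j$ sum to at least $15S\ell d^2$. The total is therefore at least $Snd^2$. For $|d|>\ell$, the term $k=n\operatorname{sgn}d$ has $|k+d|>L+1$, and it alone gives (1) once $K$ is large. So (1) holds for every choice of signs.

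*The experiments.* The query always covers $[-L,L]$. Define the following laws of the data, averaged over the signs.

- Under $Q_*$, the path is $f_0$ and all traces cover $[-L,L+1]$.
- Under $Q_i$, for $1\le i\le N$, the only change is that trace $i$ covers $[-L-1,L]$.
- Under $Q_0$, the path is $f_1$ and all traces cover $[-L-1,L]$.

Label the observed entries as under $Q_*$. For each $0\le i\le N$, passing from $Q_*$ to $Q_i$ shifts the mean of sequence $i$ by one step and leaves the other sequences unchanged. We claim that
$$\mathrm{KL}(Q_i\,\|\,Q_*)\le\kappa:=C(\lambda_N+1). \tag{9}$$

For short windows, the laws are Gaussian and the divergence is at most $S(2L+2)+2$. Here $L<16\ell$, so $NS^2n\ell^3\ge(SL/16)^2\ge SL/8-1$. This proves (9).

For long windows, consider the mixtures $\pi_\mu=\frac12\mathcal N(\mu,I)+\frac12\mathcal N(-\mu,I)$. The density of $\pi_\mu$ relative to $\mathcal N(0,I)$ is $e^{-\|\mu\|^2/2}\cosh\langle\mu,y\rangle$. If $\|\mu'\|=\|\mu\|$, it follows that
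$$\mathrm{KL}(\pi_{\mu'}\|\pi_\mu)=\psi(\|\mu\|^2)-\psi(\langle\mu,\mu'\rangle),\qquad\psi(y)=\mathbb E\log\cosh(y+\|\mu\|\xi),$$
where $\xi\sim\mathcal N(0,1)$. The derivative $\psi'$ is odd, 1-Lipschitz and bounded by $1$. Hence
$$\mathrm{KL}(\pi_{\mu'}\|\pi_\mu)\le\tfrac12\min\{1,\|\mu\|^2\}\,\|\mu-\mu'\|^2.$$

Group together the entries of all $N+1$ sequences with labels in $J_j$. Under either law these groups are independent. Each has a law of the above form, with $\|\mu\|^2=\|\mu'\|^2\le90NS\ell^3$ and $\|\mu-\mu'\|^2=90S\ell$. The remaining entries are independent Gaussians, and moving the spike at $0$ contributes $1$ to the divergence. Thus
$$\mathrm{KL}(Q_i\|Q_*)\le1+9Sn\min\{1,90NS\ell^3\},$$
which proves (9).

*Part (a).* Suppose a rule has worst-case failure probability $\alpha\le1/2$. For $i\ge1$, let $E_i$ be the event that it gives the answer that is correct under $Q_i$. These events are disjoint, and each is an error under $Q_*$. So some $i$ has $Q_*(E_i)\le\alpha/N$, while $Q_i(E_i)\ge1/2$. By data processing,
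$$\kappa\ge Q_i(E_i)\log\frac1{Q_*(E_i)}-\log2\ge\frac12\log\frac N\alpha-\log2.$$
Therefore $\alpha\ge Ne^{-2\kappa}/4$.

*Part (b).* The target is $-1$ under $Q_*$ and nonnegative under $Q_0$. Let $E$ be the event that the estimate exceeds $-1/2$. The Bretagnolle–Huber inequality [15, Chapter 2] states that $Q_*(E)+Q_0(E^c)\ge\frac12e^{-\mathrm{KL}(Q_0\|Q_*)}$. So the mean squared error is at least $e^{-\kappa}/16$ under one of the two laws.

Finally, the line $\sqrt S\,x$ satisfies (1) whatever value is assigned to $f(0)$. Even with the alignment known, we must then estimate a normal mean from $N+1$ observations. The minimax risk of that problem is $1/(N+1)$. □

## 5. VARIATIONS

### 5.1 Iterating Once Gives the Sharp Constant

The following rule uses a first round of smoothing to improve the query. Apply the pairwise rule to the first $N_0=\lceil\log N\rceil$ traces. Replace $\hat f^{(0)}_0$ by the average of their matched lifted images. Then apply the pairwise rule to the remaining traces.

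**THEOREM 5.1.** *Fix $D$ and $0<\gamma<8$, and let the errors be $\mathcal N(0,\tau^2I_D)$. Let $N\to\infty$ with $n^{1/3}\le m=o(n)$. If $Sn\ge(8+\gamma)\tau^2\log N$, this rule matches all traces correctly with probability tending to $1$, uniformly over paths satisfying (1). If $Sn\le(8-\gamma)\tau^2\log N$, the worst-case success probability of every rule tends to $0$, even when the path is known.*

**PROOF.** See Appendix C. □

### 5.2 Euclidean Nearest Neighbors

One might hope to get the same effect by giving the rule of [3] a longer window. This fails even for the line $f(x)=\sqrt{S/2}\,x$, which satisfies (1).

**PROPOSITION 5.2.** *Let a trace of this line cover $[-L,L+1]$, with $\mathcal N(0,\sigma^2)$ errors. Let $L\to\infty$ and $S=o(\sigma^2/\sqrt L)$. For any choice of window half-width $0\le h\le L$, the window at $1$ is closer to the query in Euclidean distance than the window at $0$ with probability tending to $1/2$.*

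**PROOF.** See Appendix D. □

With $m\ge n^{1/3}$, the pairwise rule matches the same trace correctly as soon as $SL/\sigma^2\to\infty$.

### 5.3 Pooling in Small Groups

The pooled rule is an exhaustive search. However, $\lambda_N$ stops growing at $N_*=\lceil M^2L/(Sn\ell^3)\rceil$. If $N>N_*$, we can split the database into groups of between $N_*$ and $2N_*$ traces and match each group to the query separately. A union bound preserves Theorem 4.3. The running time is then linear in $N$ and exponential only in $N_*$.

## 6. CONCLUSION

Under the growth condition of [3] alone, the exponent (2) determines when synchronized traces can be matched and when their full variance reduction is available. A margin of $n^{1/3}$ samples removes the cost of not knowing the path. We do not know whether the exponent $\lambda_N$ can always be attained in polynomial time for smaller margins. We also leave open a pooled version for unsynchronized traces. Our lower bounds use Gaussian errors, and a particular bounded error law may allow more.

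## APPENDIX

### A. PROOF OF THEOREM 4.1

Every linear functional of an error $\xi$ is centered and sub-Gaussian. So $\mathbb Ee^{\langle v,\xi\rangle}\le e^{K\|v\|^2/4}$ for an absolute constant $K\ge1$ [16, Chapter 2]. This gives the first bound.

For the second, we may symmetrize $H$. The variables $\|\xi_k\|^2$ are independent and satisfy $\mathbb Ee^{\|\xi_k\|^2}\le e$. By Bernstein's inequality [16, Chapter 2], the diagonal part of $X$ deviates from its mean by $t/2$ with probability at most
$$2\exp\Big(-c\min\Big\{\frac{t^2}{\sum_kH_{kk}^2},\ \frac t{\max_k|H_{kk}|}\Big\}\Big).$$
Removing the diagonal at most doubles $\|H\|$. It remains to treat a matrix with zero diagonal, which we do by comparison with Gaussians, one variable at a time.

For $0\le b<1/(2K)$, Cauchy–Schwarz and Jensen give
$$\mathbb Ee^{b\|\xi\|^2+2\langle\xi,w\rangle}\le e^{b+2K\|w\|^2}\le(1-2Kb)^{-1/2}\exp\Big(\frac{2K\|w\|^2}{1-2Kb}\Big).$$
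We claim that every symmetric $H$ with nonnegative diagonal and $I-2KH\succ0$ satisfies
$$\mathbb E\exp\Big(\sum_{k,l}H_{kl}\langle\xi_k,\xi_l\rangle\Big)\le\det(I-2KH)^{-1/2}.$$
Write $H=\begin{pmatrix}b&v^T\\v&H_1\end{pmatrix}$ and integrate out $\xi_1$. This costs a factor $(1-2Kb)^{-1/2}$ and leaves the matrix $H'=H_1+2Kvv^T/(1-2Kb)$. Its diagonal is nonnegative, and $I-2KH'$ is the Schur complement of the first entry of $I-2KH$. The claim follows by induction.

Now let $H$ have zero diagonal, and apply the claim to $sH$ with $|s|\le1/(4K\|H\|)$. The trace vanishes, and $-\log(1-y)\le y+y^2$ for $|y|\le1/2$. Hence $\mathbb Ee^{sX}\le\exp(2K^2s^2\|H\|_F^2)$. Chernoff's bound completes the proof. □

### B. PROOF OF THEOREM 4.5

Assume $\lambda_1\ge1$. Consider $Z(0,0;j,0,d)$ with $|d|\ge r$. It suffices to show that
$$\|u'\|^2\ge\tfrac25Snd^2\qquad\text{and}\qquad\|u\|^2\le\tfrac14Snd^2. \tag{10}$$
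Indeed, (10) gives $\mathbb EZ\ge(\|u\|^2+\|u'\|^2+Snd^2)/20$. Lemma 4.2, applied to the query and trace $j$ alone, then gives $\mathbb P(Z\le0)\le Ce^{-c\lambda_1|d|}$. Summing over $d$ and $j$ shows that position $0$ survives in every trace with the stated probability. Survivors are less than $r$ apart, so there are at most $\lceil r\rceil$ of them.

In case (a), we have $u=0$, and (10) follows from (3).

In case (b), write $\theta=\theta_j$ and note that $S'\le Sd^2/2$ and $|d|\ge2$. Each of the two vectors $\mathbb E\,B_{\pm d}(\hat f^{(j)}_0-\hat f^{(0)}_0)$ is an average of vectors $F(k+\theta)-F(k)$ with $|k|\le m$. Hence $\|u\|^2\le S'n/2\le Snd^2/4$. Moreover,
$$\mathbb E\,B_d(\hat f^{(j)}_d-\hat f^{(0)}_0)=\frac{F(qd+\theta)-F(0)}q+\frac1q\sum_{p=1}^{q-1}\big(F(pd+\theta)-F(pd)\big).$$
Therefore
$$\|u'\|\ge\sqrt{Sn}\Big(|d|-\frac1{2q}\Big)-\frac{q-1}{2q}\sqrt{S'n}\ \ge\ \sqrt{Sn}\,|d|-\frac{\sqrt{S'n}}2\ \ge\ \Big(1-\frac1{\sqrt8}\Big)\sqrt{Sn}\,|d|.$$
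Since $(1-1/\sqrt8)^2>2/5$, this proves (10). □

### C. PROOF OF THEOREM 5.1

Rescale so that $\tau=1$, and take $M=2\sqrt D$. In this proof constants may depend on $D$. The assumptions force $n,m\to\infty$.

*Upper bound.* Since $\ell^3\ge n$, we have $\lambda_1\ge c\log N$. By Theorem 4.5(a), the first $N_0$ matches are correct with probability tending to $1$. It therefore suffices to analyze the second round with the average of the *true* lifted images. This average is a query with errors $\mathcal N(0,I_D/N_0)$, independent of the remaining traces.

Compare positions $0$ and $d$ using (5). We have $u=0$ and $\|u'\|^2\ge Snd^2$. Since $\|A_d\|\le1$, the term $\Lambda$ is Gaussian with variance at most $4(1+1/N_0)\|u'\|^2$. For a small fixed $\beta=\beta(\gamma)>0$ and large $N$,
$$\mathbb P\big(\Lambda\le-(1-\beta)\|u'\|^2\big)\le\exp\Big(-\frac{(1-\beta)^2Snd^2}{8(1+1/N_0)}\Big)\le N^{-(1+\gamma/16)d^2}.$$

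By (6) and (7), $\Gamma+\Xi$ is a centered quadratic form in standard Gaussian vectors with $\|H\|_F^2\le C|d|^3$ and $\|H\|\le8|d|/\ell$. So for large $N$,
$$\mathbb P(\Gamma+\Xi\le-\beta Snd^2)\le4\exp\big(-c|d|\min\{(\beta Sn)^2,\ \beta Sn\ell\}\big)\le N^{-2|d|}.$$
Outside these two events, $Z>0$. Their probabilities, summed over $d\ne0$ and over the traces, tend to $0$.

*Lower bound.* Take a known straight line with speed $v$, where $v^2=Sn/(2n+1)$. It satisfies (1). Let independent fair coins decide whether each trace covers $[-L,L+1]$ or $[-L-1,L]$.

The posterior is a product, so the best rule treats the traces separately. It errs on each one independently with probability $\alpha=\Phi(-v\sqrt{2L+2}/2)$, where $\Phi$ is the standard normal distribution function. Since $v^2(2L+2)=(1+o(1))Sn$, we have $\alpha\ge N^{-1+\gamma/8-o(1)}$. Hence $(1-\alpha)^N\to0$. □

### D. PROOF OF PROPOSITION 5.2

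Let $\sigma=1$, $v^2=S/2$ and $w=2h+1$. Write $\eta_k$ for the errors of the query and $\epsilon_k$ for those of the trace. The difference of the two squared distances is
$$X_v=\sum_{|k|\le h}\big[(v+\epsilon_{k+1}-\eta_k)^2-(\epsilon_k-\eta_k)^2\big].$$
The substitution $\eta_k\mapsto\eta_{-k}$, $\epsilon_k\mapsto\epsilon_{1-k}$ shows that $X_0$ has a symmetric law. Also,
$$\mathbb E|X_v-X_0|\le wv^2+2v\sqrt{2w}=o(\sqrt w).$$

Given $\epsilon$, the variable $X_0$ is Gaussian with variance $4\sum_k(\epsilon_{k+1}-\epsilon_k)^2$. Fix $\beta>0$ and apply Markov's inequality to the number of increments of size less than $\beta$. It shows that this variance is at least $2\beta^2w$, except with probability $C\beta$. Hence $\mathbb P(|X_0|\le\beta^2\sqrt w)\le C\beta$, uniformly in $h$.

Since $\beta$ is arbitrary, $X_v$ and $X_0$ have the same sign with probability tending to $1$. Therefore $\mathbb P(X_v<0)\to1/2$. □
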